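\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{url,amsmath,amssymb,amsthm,bbm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\begin{frontmatter}

\title{Must exact mean exponential? Polynomial-time posterior probabilities for many-armed Bayesian response-adaptive trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian response-adaptive randomisation (BRAR) allocates patients using the posterior probability that each treatment is the best. For binary endpoints and integer Beta priors, Kaddaj et al.\ compute all these probabilities exactly over the course of a trial. With $k$ arms, $n$ patients and uniform priors, their algorithm takes $\cO(k2^kn)$ operations, which limits it to a small number of arms.

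In this paper, we give an exact algorithm whose cost is exponential only in the size of a freely chosen set of arms. Choosing all the arms recovers the earlier bound. Choosing one gives $\cO((kn+D^2)\log^2n)$ operations for $n\geq k$, where $D\leq n+k$ measures the amount of data on the other arms. The cost is therefore nearly quadratic in the worst case, whatever the number of arms. Under Thompson's allocation rule with a well-separated best arm, the expected cost is within logarithmic factors of $kn$, the size of the output. Assuming the Strong Exponential Time Hypothesis, we show that a division-free algorithm can lower the exponent two only at a cost exponential in $k$. We also extend exact polynomial-time computation to the Jeffreys prior.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s:intro}

Adaptive trials use the responses observed so far to decide how to treat later patients and when to stop. In Bayesian designs, these decisions often rest on the posterior probability of superiority (PPS) of each treatment. The oldest example is the Bayesian response-adaptive randomisation (BRAR) of \citet{thompson}, which assigns each patient to an arm with probability equal to its PPS. Tuned allocation rules and stopping rules need the values of these probabilities, possibly after every patient and in every simulated trial used to calibrate a design.

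For binary endpoints and Beta priors, exact formulae have long been available for a few arms. \citet{thompson} treated two arms, \citet{miller} gave sums for up to four, and \citet{connor} treated three arms with general parameters. \citet{jeunen} gave a formula for any number $k$ of arms, but its number of terms is a product of $k-1$ posterior parameters. Methods that scale well with $k$, such as those of \citet{menet} for Gaussian posteriors, are approximate. To our knowledge, the best exact bound for a whole trial is Theorem~2.1 of \citet{kaddaj}, who extend a recursion of \citet{cook}. They store one number for each subset of the arms and spend $\cO(k2^k)$ operations per patient. For 13 or more arms, they mostly recommend simulation unless accuracy is the priority.

In this paper, we ask how much of this exponential cost is needed, and we make four contributions. First, we give an exact algorithm that stores numbers only for the subsets of a chosen set of $h$ arms (Theorem~\ref{thm}). The bound of \citet{kaddaj} is the case $h=k$, while $h\leq1$ gives a bound polynomial in both $k$ and the trial size. Second, we prove a conditional lower bound which matches the worst-case exponent for division-free algorithms (Theorem~\ref{thm:lower}). Third, we show that in a BRAR trial the expected cost is nearly linear in the trial size, and exponential only in the number of nearly optimal arms (Corollary~\ref{cor:brar}). Fourth, we treat non-integer priors (Theorem~\ref{thm:real}).

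The starting point is the elementary fact that a Beta distribution function with integer parameters is a polynomial. We combine it with the subset recursion of \citet{kaddaj} and two standard tools of computer algebra: transposed product trees \citep{bostan} and the divide-and-conquer scheduling of online multiplication \citep{fischer,hoeven}. The lower bound adapts the reduction from satisfiability to Subset Sum of \citet{abboud}, which \citet{saleh} applied to dynamic Subset Sum. The new steps there are to read subset counts from a PPS, and to encode many instances along one trial, in which parameters can only increase.

Section~\ref{s:methods} sets up the problem and presents the algorithm and the lower bound. Section~\ref{s:brar} studies the cost under Thompson's rule, and Section~\ref{s:jeffreys} considers the Jeffreys prior. Section~\ref{s:discuss} compares the bounds and states their limitations. All proofs are in the appendix.

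\section{Methods}\label{s:methods}

\subsection{Introductory notation}

We largely follow \citet{kaddaj}. There are $k\geq2$ arms, labelled $0,\dots,k-1$. A \textit{state} is a vector $\bm x$ of $2k$ positive integers. In this state the response probabilities are independent, and that of arm $j$ has distribution $\text{Beta}(a_j,b_j)$, where $a_j:=x_{2j}$ and $b_j:=x_{2j+1}$. We write $f_j$ for its density and $F_j$ for its distribution function, and put
\[
w_j(p):=p(1-p)f_j(p)=\frac{p^{a_j}(1-p)^{b_j}}{B(a_j,b_j)},\qquad d_j(\bm x):=a_j+b_j-1.
\]
Thus $F_j$ is a polynomial of degree $d_j$. The PPS of arm $j$, written $P(\bm x;\{j\})$ by \citet{kaddaj}, is
\begin{equation}\label{eq:pps}
P_j(\bm x):=\int_0^1f_j(p)\prod_{i\neq j}F_i(p)\,dp.
\end{equation}

A \textit{path} is a sequence of states $\bm x^0,\dots,\bm x^n$, with $n\geq1$, in which each step adds one to a single entry. It is specified by $\bm x^0$ and the list of steps. Its \textit{size} is
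\[
N:=n-2k+\sum_{i=0}^{2k-1}x^0_i,
\]
so that $N=n$ for uniform priors. The bound of \citet{kaddaj} is $\cO(k2^kN)$. We call an algorithm \textit{sequential} if it outputs the probabilities for $\bm x^t$ before reading the step to $\bm x^{t+1}$.

As in that paper, an exact arithmetic operation or an evaluation of the Beta function has unit cost. We multiply polynomials of degree $m$ in $\cO(m\log m)$ operations by the fast Fourier transform. If only rational arithmetic is allowed, this becomes $\cO(m\log m\log\log m)$, a bound which holds over any ring and needs no divisions \citep{cantor}.

\subsection{Computing randomisation probabilities}

\subsubsection{Exact evaluation}

Choose any set $H$ of arms. We call these arms, and the steps that change them, \textit{heavy}. All other arms and steps are \textit{light}.

\begin{theorem}\label{thm}
Let $\bm x^0,\dots,\bm x^n$ be a path of size $N$. Let $H\subseteq\{0,\dots,k-1\}$, $h:=|H|$ and $D:=\sum_{j\notin H}d_j(\bm x^n)$. Then Algorithm~\ref{algo} calculates $P_j(\bm x^t)$ for all $0\leq j<k$ and $0\leq t\leq n$, exactly and sequentially, in $\cO(\mathcal C(H))$ operations, where
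\[
\mathcal C(H):=(h+1)2^h\left((k-h+1)N+D^2\right)\log^2(D+2).
\]
In particular, the number of operations is
\begin{itemize}
\item[(i)] $\cO\left((N+k)^2\log^2(N+k)\right)$ on every path if $H=\emptyset$;
\item[(ii)] $\cO\left((kN+D^2)\log^2(D+2)\right)$ if $H$ is a single arm;
\item[(iii)] $\cO(k2^kN)$ if $H$ contains every arm.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm} in Appendix~\ref{proof_thm}. Case (iii) is the earlier bound, and case (i) removes its exponential factor. Case (ii) is optimal up to the logarithmic factor when the priors are uniform and $D=\cO(\sqrt{kn})$, because there are $k(n+1)$ numbers to output. If the path is known, the best set of each size consists of the arms with the largest $d_j(\bm x^n)$. Section~\ref{s:brar} shows how to proceed when it is not.

A single state can be handled without following a path to it. This improves Corollary~2.2 of \citet{kaddaj}, whose bound is $k2^k$ times the total number of observations.

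\begin{corollary}\label{cor:single}
For any state $\bm x$, all $k$ probabilities $P_j(\bm x)$ can be calculated exactly in $\cO(D\log^2(D+2))$ operations, where $D=\sum_jd_j(\bm x)-\max_jd_j(\bm x)$.
\end{corollary}

Two lemmas underlie these results. The first concerns the heavy arms. For $S\subseteq H$, let
\[
W_S:=\prod_{j\in S}w_j\prod_{j\in H\setminus S}F_j,
\qquad\text{and for }S\neq\emptyset\text{ let}\qquad
\mu_S(r):=\int_0^1\frac{p^rW_S(p)}{p(1-p)}\,dp.
\]
Up to Beta-function factors, the numbers $Q(S):=\mu_S(0)$ are those that \citet{kaddaj} would store for a trial containing only the heavy arms. The lemma is a version of their recursion for higher moments and for several patients at once.

\begin{lemma}\label{lem:rec}
The following hold for all positive real parameters $a_j,b_j$.
\begin{itemize}
\item[(a)] After $e$ further responses on arm $j$, the functions $w_j$ and $F_j$ become $V_jw_j$ and $F_j+R_jw_j$. Here $V_j$ and $R_j$ are polynomials of degree at most $e$, and they can be found in $\cO(e+1)$ operations.
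\item[(b)] For non-empty $S\subseteq H$ and $r\geq0$, with $a_S:=\sum_{j\in S}a_j$ and $b_S:=\sum_{j\in S}b_j$,
\begin{equation}\label{eq:rec}
(a_S+b_S+r)\,\mu_S(r+1)=(a_S+r)\,\mu_S(r)+\sum_{j\in H\setminus S}\mu_{S\cup\{j\}}(r).
\end{equation}
\end{itemize}
\end{lemma}

The second lemma handles all the light arms together, without enumerating their subsets.

\begin{lemma}\label{lem:tree}
For $i=1,\dots,q$, let $U_i$ and $\tilde U_i$ be polynomials of degree at most $e_i$, where $e_i\geq1$. Let $E:=\sum_ie_i$ and $m\geq1$. Suppose that a linear functional $\Lambda$ on polynomials is given by its values $\Lambda(p^r)$ for $0\leq r<E+m$. Then $\prod_iU_i$ and all the numbers
\[
\Lambda\Big(p^r\,\tilde U_j\prod_{i\neq j}U_i\Big),\qquad 1\leq j\leq q,\quad0\leq r<m,
\]
can be calculated in $\cO\left((E+qm)\log^2(E+m)\right)$ operations.
\end{lemma}

Both lemmas are proved in Appendix~\ref{proof_lemmas}.

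\subsubsection{Processing patients in batches}

Applying Lemma~\ref{lem:tree} after every patient would cost about $D$ operations each time. However, the light polynomials do not change while patients are assigned to heavy arms. We therefore integrate them out once, keeping enough moments to serve a batch of future patients whatever their responses.

Let $q:=k-h$ be the number of light arms, and define
\[
G_j:=f_j\prod_{i\notin H,\ i\neq j}F_i\quad\text{for }j\notin H,\qquad
G_*:=\frac1{p(1-p)}\prod_{i\notin H}F_i.
\]
The \textit{table of length $m$} at a state consists of the numbers
\[
T_{i,S}(r):=\int_0^1p^rG_i(p)W_S(p)\,dp,\qquad0\leq r<m,
\]
where $i$ is a light arm or $*$, and $S\subseteq H$. The pair $(i,S)=(*,\emptyset)$ is omitted. By Equation~\eqref{eq:pps},
\begin{equation}\label{eq:read}
P_j(\bm x)=\begin{cases}T_{j,\emptyset}(0)&\text{if }j\notin H,\\ T_{*,\{j\}}(0)&\text{if }j\in H.\end{cases}
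\end{equation}

For a polynomial $g=\sum_{s=0}^eg_sp^s$ and a list $\lambda$ of length $m>e$, write
\[
(g\star\lambda)(r):=\sum_{s=0}^eg_s\lambda(r+s),\qquad0\leq r<m-e.
\]
These are coefficients of one polynomial product, so they cost $\cO(m\log(2m))$ operations. By Lemma~\ref{lem:rec}(a), $e$ responses on a heavy arm $j$ transform the table into
\begin{equation}\label{eq:advance}
T^{\text{new}}_{i,S}=\begin{cases}V_j\star T_{i,S}&\text{if }j\in S,\\ T_{i,S}+R_j\star T_{i,S\cup\{j\}}&\text{if }j\notin S,\end{cases}
\end{equation}
and reduce its length by $e$. Each patient thus uses up one moment. Algorithm~\ref{algo} updates short tables often and long tables rarely.

\begin{algorithm}[ht]
\caption{Exact sequential computation of all posterior probabilities of superiority}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} a set $H$ of arms and a path of size $N$
\State Prepend steps leading from $(1,\dots,1)$ to $\bm x^0$, and relabel the states $\bm x^0,\dots,\bm x^N$
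\State $Q(S)\gets B(h,|S|)$ for non-empty $S\subseteq H$; update $Q$ whenever a heavy step is read
\While{some state has no output yet}
\State Let $\bm x^t$ be the first such state, and $D'\gets\sum_{j\notin H}d_j(\bm x^t)$
\State $m\gets$ the least of $1,2,4,\dots$ with $(q+1)m\geq D'+1$
\State Build the table $T$ of length $m$ at $\bm x^t$ from $Q$, using Lemmas~\ref{lem:rec} and~\ref{lem:tree}
\State \Call{Batch}{$T,m,t$}
\EndWhile
\Statex
\Procedure{Batch}{$T,m,t$}
\If{$m=1$}
\State \textbf{Output} $P_j(\bm x^t)$ for all $j$, using Equation~\eqref{eq:read}
\Else
\State Let $T'$ be a copy of $T$ truncated to length $m/2$
\State \Call{Batch}{$T',m/2,t$}
\State If $t+m/2>N$ or the step to $\bm x^{t+m/2}$ is light, exit all calls of \textsc{Batch}
\State Advance $T$ from $\bm x^t$ to $\bm x^{t+m/2}$, applying Equation~\eqref{eq:advance} once per heavy arm
\State \Call{Batch}{$T,m/2,t+m/2$}
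\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Could the quadratic term be avoided?}\label{s:lower}

One might hope for a worst-case bound that is both polynomial in $k$ and linear in $n$. We give evidence against this under the \textit{Strong Exponential Time Hypothesis} (SETH) of \citet{ip}. It asserts that for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulae in $v$ variables cannot be decided in time $\cO(2^{(1-\varepsilon)v})$. Time here is measured on a random-access machine with words of logarithmic length.

Take uniform priors and let $K:=n+k$. The integrand in Equation~\eqref{eq:pps} has integer coefficients and degree less than $K$. Hence every $K!\,P_j(\bm x^t)$ is an integer, which we call a \textit{numerator}.

\begin{theorem}\label{thm:lower}
Assume SETH. For every $\delta\in(0,1)$ there is a $\gamma>0$ such that the following task cannot be performed in time $\cO(2^{\gamma k}K^{2-\delta})$: given a path starting from uniform priors and a prime $\ell\in(K/2,K]$, output $K!\,P_0(\bm x^t)\bmod\ell$ for all $t$.
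\end{theorem}

The proof is in Appendix~\ref{proof_lower}. Call an algorithm \textit{division-free} if it obtains the numerators from word-sized integers by additions, subtractions and multiplications, chosen by ordinary word computations on the path. Such an algorithm can be run modulo $\ell$ in constant time per operation. Under SETH it therefore cannot use only $2^{o(k)}K^{2-\delta}$ operations, even if the whole path is known in advance. On the other hand, Lemma~\ref{lem:divfree} gives a sequential division-free algorithm with $K^{2+o(1)}$ operations for every $k$. The exponent two is thus sharp for this class.

\section{Investigation of many-armed S-BRAR}\label{s:brar}

\subsection{Choosing the heavy arms during the trial}

In a real trial, we do not know in advance which arms will receive the most patients. The price of this is at most one logarithmic factor.

\begin{corollary}\label{cor:online}
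There is a sequential algorithm, given only $\bm x^0$ and $n$ in advance, which calculates all the $P_j(\bm x^t)$ exactly in $\cO\left(\log(N+k)\min_H\mathcal C(H)\right)$ operations.
\end{corollary}

\subsection{Assessing the expected cost of a full trial}

A \textit{simple BRAR} (S-BRAR) trial assigns patient $t+1$ to arm $j$ with probability $P_j(\bm x^t)$. Clearly inferior arms then receive few patients, so they are cheap to treat as light.

\begin{corollary}\label{cor:brar}
Consider an S-BRAR trial with uniform priors, $n\geq k$ patients and true response probabilities $p_0,\dots,p_{k-1}$. For any $\Delta\in(0,1]$, let $h$ be the number of arms with $p_j>\max_ip_i-\Delta$. The algorithm of Corollary~\ref{cor:online} uses an expected number of operations
\[
\cO\left(h2^h\Delta^{-2}\,kn\log^4n\right),
\]
with an absolute implied constant. If one arm exceeds all the others by at least $\Delta$, this is $\cO(\Delta^{-2}kn\log^4n)$.
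\end{corollary}

Both corollaries are proved in Appendix~\ref{proof_cors}. The algorithm is not told $\Delta$ or the response probabilities. Its output is always exact, and only its cost is random.

\section{Case Study: The Jeffreys prior}\label{s:jeffreys}

The $\text{Beta}(\frac12,\frac12)$ prior is a common default, but it falls outside the integer setting of \citet{kaddaj} and of Theorem~\ref{thm}. More generally, suppose that all arms share a $\text{Beta}(\alpha,\beta)$ prior with real $\alpha,\beta>0$. Let $F$ be its distribution function, let $w(p):=p(1-p)F'(p)$, and put
\[
c_l:=\int_0^1\frac{w(p)^lF(p)^{k-l}}{p(1-p)}\,dp,\qquad1\leq l\leq k.
\]
These $k$ constants do not depend on the data, and no other integrals are needed.

\begin{theorem}\label{thm:real}
Given $c_1,\dots,c_k$, all the posterior probabilities of superiority in a trial with $n$ patients can be calculated exactly and sequentially in $\cO(kn^2\log^2(kn))$ operations. For the Jeffreys prior, the $c_l$ are polynomials in $1/\pi$ with rational coefficients, which can be found in $\cO(k^3)$ operations.
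\end{theorem}

The proof is in Appendix~\ref{proof_real}. For example, with two arms and the Jeffreys prior, $c_1=1/2$ and $c_2=1/\pi^2$. After one success on arm 0, the PPS of arm 1 is $c_1-2c_2=1/2-2/\pi^2$.

\section{Discussion: Toward exact computation with many arms}\label{s:discuss}

Exact posterior probabilities do not require exponential work in the number of arms. They can always be found in nearly quadratic time, and in nearly linear time when the allocation concentrates on a few arms.

There are three limitations. First, Theorem~\ref{thm} does not improve on $\cO(k2^kN)$ when the allocation is balanced and $N$ is much larger than $k2^k$. Second, Theorem~\ref{thm:lower} is conditional, and it does not cover every algorithm with unit-cost division of long numbers. Third, our upper bounds count exact operations, as does the earlier one. We make no claim about floating-point stability or measured running times.

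\subsection{Guidance}

Table~\ref{tab:summary} collects the bounds. In terms of operation counts, long balanced trials with few arms favour making every arm heavy. Trials with many arms favour making only the most heavily used arms heavy. When interim analyses are infrequent, Corollary~\ref{cor:single} can be applied at each analysis separately.

\begin{table}[ht]
\caption{Orders of the operation counts for $n\geq k$ patients. Priors are uniform except in the last row.}\label{tab:summary}
\centering
\begin{tabular}{lcc}
\hline\hline
Setting & \citet{kaddaj} & This paper\\
\hline
Any path & $k2^kn$ & $\min\{k2^kn,\ n^2\log^2n\}$\\
All but $\cO(\sqrt{kn})$ patients on a given arm & $k2^kn$ & $kn\log^2n$\\
S-BRAR with gap $\Delta$, expected cost & $k2^kn$ & $\Delta^{-2}kn\log^4n$\\
A single state & $k2^kn$ & $n\log^2n$\\
Jeffreys prior, any path & not covered & $kn^2\log^2n$\\
\hline\hline
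\end{tabular}
\end{table}

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs and auxiliary results}

\subsection{Proof of Theorem \ref{thm}}\label{proof_thm}

\begin{proof}
After line 2, the path starts at $(1,\dots,1)$ and has $N$ steps, of which at most $D$ are light. Write $\Gamma:=(h+1)2^h$ and $L:=\log(D+2)$.

\textit{Maintaining $Q$.} In the first state, $F_j=p$ and $w_j=p(1-p)$, so
\[
Q(S)=\int_0^1p^{h-1}(1-p)^{|S|-1}\,dp=B(h,|S|).
\]
Light steps do not change $Q$. At a heavy step, Equation~\eqref{eq:rec} gives every $\mu_S(1)$ from $Q$. The lists $\mu_S$ obey the update rule \eqref{eq:advance}, since they too are integrals of $p^rW_S$ against a fixed weight. Applying it with $e=1$ gives the new $Q$. The cost over the whole path is $\cO(\Gamma N)$.

\textit{Building a table.} Since every $d_j\geq1$, we have $q\leq D'\leq D$. The choice of $m$ therefore gives
\begin{equation}\label{eq:m}
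D'+1\leq(q+1)m<2(D'+1).
\end{equation}
Equation~\eqref{eq:rec} yields $\mu_S(r)$ for all non-empty $S$ and $r\leq D'+m+1$ in $\cO(\Gamma(D'+m))$ operations. From these we obtain $\nu_S(r):=\int_0^1p^rW_S\,dp$ for $r<D'+m$, because
\[
\nu_S(r)=\mu_S(r+1)-\mu_S(r+2)\quad(S\neq\emptyset),\qquad
\nu_\emptyset(r)=\frac{1-\sum_{j\in H}\mu_{\{j\}}(r+1)}{r+1}.
\]
The second formula is an integration by parts, using $W_\emptyset(1)=1$ and $p(1-p)W_\emptyset'=\sum_{j\in H}W_{\{j\}}$.

The coefficients of $f_i$ and $F_i$ for all light arms take $\cO(D')$ operations, by binomial expansion and termwise integration. For each $S\subseteq H$, apply Lemma~\ref{lem:tree} to the light arms with $U_i=F_i$, $\tilde U_i=f_i$, $e_i=d_i$ and $\Lambda(p^r)=\nu_S(r)$. This gives $T_{i,S}$ for every light $i$, and also the product $\prod_{i\notin H}F_i$. If $q=0$, this step is skipped and the product is 1. Finally, $T_{*,S}=(\prod_{i\notin H}F_i)\star\mu_S$ for $S\neq\emptyset$. By \eqref{eq:m}, the table costs
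\begin{equation}\label{eq:batchcost}
\cO\left(\Gamma(q+1)mL^2\right).
\end{equation}

\textit{Running a batch.} We claim that \textsc{Batch}, given the table of length $m$ at $\bm x^t$, outputs the correct probabilities for $\bm x^t,\dots,\bm x^{t+m-1}$ in order, stopping early only at a light step or at the end of the path. For $m=1$ this is Equation~\eqref{eq:read}. For $m>1$, the first half is correct by induction. If the procedure goes on to advance $T$, then all $m/2$ steps from $\bm x^t$ to $\bm x^{t+m/2}$ are heavy, so the $G_i$ are unchanged. Applying \eqref{eq:advance} to each heavy arm in turn shortens the table by $m/2$ in total. The result is the table of length $m/2$ at $\bm x^{t+m/2}$, and the second half follows by induction. Each step is read only after the output for the preceding state, so the algorithm is sequential.

A table has at most $(q+1)2^h$ lists, and advancing it takes at most $h$ products $\star$ per list. The cost $c(m)$ of \textsc{Batch} thus satisfies
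\[
c(1)=\cO(\Gamma(q+1)),\qquad c(m)\leq2c(m/2)+\cO\left(\Gamma(q+1)m\log(2m)\right).
\]
Hence $c(m)=\cO(\Gamma(q+1)m\log^2(2m))$, which is also within \eqref{eq:batchcost}.

\textit{Total cost.} A completed batch outputs $m$ states, so the completed batches together cost $\cO(\Gamma(q+1)NL^2)$. At most $D+1$ batches stop early, one for each light step and one at the end. By \eqref{eq:m}, each of them costs $\cO(\Gamma(D+1)L^2)$. The total is $\cO(\mathcal C(H))$. Cases (i)--(iii) follow by substitution, with $D=N+k$ in (i) and $D=0$ in (iii).
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:rec} and \ref{lem:tree}}\label{proof_lemmas}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
Both parts use the identities
\begin{equation}\label{eq:ode}
p(1-p)F_j'=w_j,\qquad p(1-p)w_j'=\left(a_j-(a_j+b_j)p\right)w_j.
\end{equation}

For (a), we drop the index $j$. If $s$ of the $e$ responses are successes, then
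\[
V(p)=\frac{B(a,b)}{B(a+s,b+e-s)}\,p^s(1-p)^{e-s},
\]
whose coefficients take $\cO(e+1)$ operations. One success changes $F$ to $F-w/a$, and one failure changes it to $F+w/b$. This follows from \eqref{eq:ode} by comparing derivatives and values at $p=0$. Each response therefore adds a constant multiple of the current $w$ to $F$, so the final distribution function is $F+Rw$ for a polynomial $R$ of degree at most $e$. Differentiating it and multiplying by $p(1-p)/w$ gives
\[
V=1+p(1-p)R'+\left(a-(a+b)p\right)R.
\]
Write $V^{(r)}$ and $R^{(r)}$ for the coefficients of $p^r$, with $R^{(-1)}=0$. Then
\[
(a+r)R^{(r)}=V^{(r)}-\mathbbm 1(r=0)+(a+b+r-1)R^{(r-1)},
\]
which determines $R$ in $\cO(e+1)$ operations.

For (b), the identities \eqref{eq:ode} give
\[
p(1-p)\left(p^rW_S\right)'=\left(a_S+r-(a_S+b_S+r)p\right)p^rW_S+\sum_{j\in H\setminus S}p^rW_{S\cup\{j\}}.
\]
Divide by $p(1-p)$ and integrate over $(0,1)$. The left side integrates to zero, because $W_S$ vanishes at both endpoints when $S\neq\emptyset$. This is Equation~\eqref{eq:rec}.
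\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Place $1,\dots,q$ at the leaves of a balanced binary tree, and identify each node $I$ with the set of leaves below it. Let $e_I:=\sum_{i\in I}e_i$. Working upwards, compute $U_I:=\prod_{i\in I}U_i$ at every node.

Working downwards, compute the lists
\[
\lambda_I(r):=\Lambda\Big(p^r\prod_{i\notin I}U_i\Big),\qquad0\leq r<e_I+m.
\]
The list at the root is given. If $I$ has sibling $J$, then $\lambda_I=U_J\star\lambda_{I\cup J}$, which has the required length $(e_I+e_J+m)-e_J$. The desired numbers are the lists $\tilde U_j\star\lambda_{\{j\}}$.

Each node requires $\cO(1)$ polynomial products of degree $\cO(e_I+m)$. There are fewer than $2q$ nodes, and the $e_I$ sum to at most $E$ on each level. The total cost is $\cO((E\log(2q)+qm)\log(E+m))$, and $q\leq E$.
\end{proof}

\subsection{Proofs of the corollaries}\label{proof_cors}

\begin{proof}[Proof of Corollary \ref{cor:single}]
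Let $H=\{u\}$, where $u$ maximises $d_u(\bm x)$. In every state $Q(\{u\})=\int_0^1f_u\,dp=1$, so no path is needed. Build the table of length one as in Appendix~\ref{proof_thm}, and apply Equation~\eqref{eq:read}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:online}]
For each threshold $\theta\in\{0,1,2,4,\dots,2^{\lceil\log_2(N+k)\rceil}\}$, run a copy of Algorithm~\ref{algo} with $H=\{j:d_j>\theta\}$, evaluated at the latest state which that copy has read. Whenever this set grows, the copy restarts from the beginning of the path. The copies take turns to perform one operation each, and all pause as soon as one has produced the probabilities for the newest available state. The total cost is then $\cO(\log(N+k))$ times that of the cheapest copy.

Fix any set $H^*$, with parameters $h^*$ and $D^*$. It suffices to find a copy of cost $\cO(\mathcal C(H^*))$. If $h^*=k$, take $\theta=0$. Otherwise let $\theta^*:=\max_{j\notin H^*}d_j(\bm x^n)\leq D^*$, and take $\theta\in[\theta^*,2\theta^*)$. The sets used by this copy are nested subsets of $H^*$, so for each $g\geq0$ at most one run has $h^*-g$ heavy arms. During that run, the total degree of the light arms is at most $D^*+g\theta\leq(1+2g)D^*$. Moreover,
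\[
k-(h^*-g)+1\leq(1+g)(k-h^*+1),\qquad\log\left((1+2g)D^*+2\right)\leq(1+2g)\log(D^*+2).
\]
By Theorem~\ref{thm}, the run costs $\cO(2^{-g}(1+2g)^4\mathcal C(H^*))$. Summing over $g$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:brar}]
Let $N_{n,j}$ be the number of patients assigned to arm $j$, and let $\Delta_j:=\max_ip_i-p_j$. \citet[proof of Theorem~2]{agrawal} show that, for S-BRAR with uniform priors and $\Delta_j>0$,
\[
\mathbb E[N_{n,j}]=\cO(\Delta_j^{-2}\log n)
\]
with an absolute constant. They take the best arm to be unique. The bound extends to ties by continuity, since $\mathbb E[N_{n,j}]$ is a polynomial in $p_0,\dots,p_{k-1}$.

For $H=\{j:\Delta_j<\Delta\}$ we have $D=\sum_{j\notin H}(N_{n,j}+1)$. Thus $\mathbb E[D]=\cO(k\Delta^{-2}\log n)$. Since also $D\leq2n$, we get $\mathbb E[D^2]=\cO(\Delta^{-2}kn\log n)$. It follows that $\mathbb E[\mathcal C(H)]=\cO(h2^h\Delta^{-2}kn\log^3n)$, and Corollary~\ref{cor:online} gives the result.
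\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof_lower}

We use the sparsification lemma of \citet{ipz}. For all $\kappa$ and $\eta>0$, it provides a constant $C$ with the following property. Any $\kappa$-CNF formula in $v$ variables can be written, in time $2^{\eta v}\poly(v)$, as a disjunction of at most $2^{\eta v}$ $\kappa$-CNF formulae in the same variables, each with at most $Cv$ clauses.

\begin{proof}
Let $\kappa$ be given by SETH for $\varepsilon=\delta/4$. Put $\eta:=\delta/40$ and take $C$ as above. Fix an integer $s\geq1/\eta$ with $\log_2(1+2\kappa Cs)\leq2\eta s$. Let $M:=2^s$ and $[M]:=\{0,\dots,M-1\}$. Implied constants in this proof may depend on these quantities.

Let $\varphi$ be one of the sparse formulae. We may assume that $v$ is large and, after adding $\cO(1)$ unused variables, that $v=2sg$ for an integer $g$. We construct a path from which the satisfiability of $\varphi$ can be read.

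\textit{Grouping variables and clauses.} Split the variables into $g$ \textit{outer} and $g$ \textit{inner} groups of size $s$. An assignment is then a pair $(\bm y,\bm z)\in[M]^g\times[M]^g$. Split the clauses into at most $\eta v$ \textit{bundles}, each with at most $\lceil2C/\eta\rceil$ clauses. For a bundle $\mathcal B$, let $I_{\mathcal B}$ be the set of inner groups that occur in it, so $|I_{\mathcal B}|=\cO(1)$. Let $m_i$ be the number of bundles with $i\in I_{\mathcal B}$, so $\sum_im_i\leq\kappa Cv$. For $i=1,\dots,g$, define
\[
\rho_1:=1,\qquad\rho_{i+1}:=(m_i+1)M\rho_i,\qquad\chi_i(z):=z\rho_i+z^2\rho_{g+1}.
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:rho}
M^g\leq\rho_{g+1}\leq M^g(1+2\kappa Cs)^g\leq2^{(1/2+\eta)v}.
\end{equation}

\textit{Items and rounds.} We create one \textit{class} of items for each group and each bundle. The number $c$ of classes satisfies $2\leq c\leq2\eta v$. There is one \textit{round} for each $\tau\in\{0,\dots,M^g-1\}$, and its outer assignment $\bm y$ is given by $\tau=\sum_iy_iM^{i-1}$. Each item has a fixed integer weight, and in each round it is either \textit{open} or \textit{closed}:
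\begin{itemize}
\item Inner group $i$ has an item for each $z\in[M]$, of weight $-m_i\chi_i(z)$. It is always open.
\item Bundle $\mathcal B$ has an item for each $\bm u\in[M]^{I_{\mathcal B}}$, of weight $\sum_{i\in I_{\mathcal B}}\chi_i(u_i)$. It is open iff $\bm y$ and $\bm u$ satisfy all the clauses of $\mathcal B$.
\item Outer group $i$ has an item for each $y\in[M]$, of weight $-cyM^{i-1}$. It is open iff $y=y_i$.
\end{itemize}
Label the items $1,\dots,k-1$, and write $\omega_j$ for their weights. Then $k\leq C'v$ for a constant $C'$.

Let $Z_\tau$ count the ways to select one open item from each class so that $\sum(\omega_j+\tau)=0$. We claim that $Z_\tau$ is the number of $\bm z$ for which $(\bm y,\bm z)$ satisfies $\varphi$. The outer items are forced, and their total weight $-c\tau$ cancels the $c$ added copies of $\tau$. If the other selected items are $z_i$ and $\bm u^{\mathcal B}$, the condition becomes
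\[
\sum_{i=1}^g\rho_i\sum_{\mathcal B:\,i\in I_{\mathcal B}}\left(u^{\mathcal B}_i-z_i\right)
+\rho_{g+1}\sum_{i=1}^g\ \sum_{\mathcal B:\,i\in I_{\mathcal B}}\left((u^{\mathcal B}_i)^2-z_i^2\right)=0.
\]
For $i\leq g$, the coefficient of $\rho_i$ has absolute value less than $\rho_{i+1}/\rho_i$. Reducing modulo $\rho_2,\dots,\rho_{g+1}$ in turn shows that all these coefficients vanish. The last double sum then vanishes as well, and it equals $\sum_i\sum_{\mathcal B}(u^{\mathcal B}_i-z_i)^2$. So the condition holds exactly when every $\bm u^{\mathcal B}$ is the restriction of $\bm z$, which proves the claim. This use of convexity goes back to \citet{behrend}.

\textit{Encoding the rounds by increasing parameters.} Number the classes $0,\dots,c-1$, and let $c(j)$ be the class of item $j$. Put
\[
A_j:=2^c+2^{c(j)},\qquad A:=(c+1)2^c-1,\qquad U:=1+\sum_j|\omega_j|+kM^g,
\]
and
\[
b_j(\tau):=k\left(UA_j+\omega_j+\tau\right)+\mathbbm 1(j\text{ is closed in round }\tau).
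\]
These are positive integers, and $b_j(\tau+1)-b_j(\tau)\geq k-1>0$.

We claim that the sets $S$ of items with $\sum_{j\in S}b_j(\tau)=kUA$ are exactly the selections counted by $Z_\tau$. Every such selection has this sum. Conversely, suppose that $S$ has this sum. Since $|S|<k$, reduction modulo $k$ shows that all its items are open. Since $|\sum_{j\in S}(\omega_j+\tau)|<U$, we must have $\sum_{j\in S}(\omega_j+\tau)=0$ and $\sum_{j\in S}A_j=A$. The last equation gives $|S|\leq c$ and
\[
\sum_{j\in S}2^{c(j)}=(c-|S|)2^c+2^c-1.
\]
The right side has at least $c$ ones in binary. A sum of $|S|$ powers of two has at most $|S|$ ones, with equality only if the powers are distinct. Hence $S$ contains one item from each class, as claimed.

\textit{The path.} Let $X:=k^2UA$. Then $X\geq M^g$ and $X\geq kUA$, and in every round
\[
\sum_jb_j(\tau)\leq k^2U(2^{c+1}+2)\leq X.
\]
By \eqref{eq:rho} and $c\leq2\eta v$, we have $X\leq2^{(1/2+3\eta)v}\poly(v)$. Find a prime $\ell\in(X,2X]$ by sieving, and put $b_0:=\ell-kUA$ and $K:=\ell+X$. Then $1\leq b_0<\ell$ and $K/2<\ell\leq K$.

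Take one arm for each item, together with arm 0, and start from uniform priors. All responses are failures, so that $a_j=1$ throughout. First raise the second parameter of arm 0 to $b_0$. Then visit the states with second parameters $(b_0,b_1(\tau),\dots,b_{k-1}(\tau))$ for $\tau=0,1,\dots,M^g-1$. Finally, add failures on arm 0 until the second parameters sum to $K$. This path has $n=K-k$ steps and can be written down in time $K\poly(v)$.

\textit{Reading the answer.} In the state $\bm x$ of round $\tau$, we have $f_0(p)=b_0(1-p)^{b_0-1}$ and $F_j(p)=1-(1-p)^{b_j(\tau)}$ for $j\geq1$. Expanding the product in Equation~\eqref{eq:pps} gives
\[
K!\,P_0(\bm x)=b_0\sum_{S\subseteq\{1,\dots,k-1\}}(-1)^{|S|}\frac{K!}{b_0+\sum_{j\in S}b_j(\tau)}.
\]
Every denominator lies in $\{1,\dots,K\}$. A term is therefore divisible by $\ell$ unless its denominator equals $\ell$, that is, unless $\sum_{j\in S}b_j(\tau)=kUA$. Hence
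\[
K!\,P_0(\bm x)\equiv(-1)^c\,b_0\,\frac{K!}{\ell}\,Z_\tau\pmod\ell.
\]
Neither $b_0$ nor $K!/\ell$ is divisible by $\ell$, and $0\leq Z_\tau\leq M^g<\ell$. So $\varphi$ is satisfiable iff this residue is non-zero in some round.

Now set $\gamma:=\eta/C'$, and suppose that the task can be performed in time $\cO(2^{\gamma k}K^{2-\delta})$. Applying this to each sparse formula decides $\kappa$-CNF satisfiability in time
\[
2^{\eta v}\cdot2^{\eta v}\cdot2^{(2-\delta)(1/2+3\eta)v}\poly(v)\leq2^{(1-\delta/2+8\eta)v}\poly(v)=\cO\left(2^{(1-\delta/4)v}\right).
\]
This contradicts the choice of $\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:real}}\label{proof_real}

\begin{proof}
Let $\mu_l(r):=\int_0^1p^rw^lF^{k-l}\,dp/(p(1-p))$ for $1\leq l\leq k$, so that $\mu_l(0)=c_l$. Apply Lemma~\ref{lem:rec}(b) to the prior, with every arm heavy. This gives
\[
\left(l(\alpha+\beta)+r\right)\mu_l(r+1)=(l\alpha+r)\mu_l(r)+(k-l)\mu_{l+1}(r),
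\]
where the last term is absent for $l=k$. All the $\mu_l(r)$ with $r\leq n$ thus cost $\cO(kn)$ operations.

Consider a state in which arm $i$ has $t_i$ responses, with $\sum_it_i\leq n$. By Lemma~\ref{lem:rec}(a), $w_i=V_iw$ and $F_i=F+R_iw$, where $V_i$ and $R_i$ have degree at most $t_i$. The PPS of arm $j$ is therefore
\begin{equation}\label{eq:real}
\int_0^1V_jw\prod_{i\neq j}(F+R_iw)\,\frac{dp}{p(1-p)}.
\end{equation}
We encode $p^rw^lF^{k-l}$ by the monomial $z^{l+(k+1)r}$, which is unambiguous for $0\leq l\leq k$. Define $\Lambda(z^{l+(k+1)r}):=\mu_l(r)$ for $1\leq l\leq k$, and $\Lambda(z^{(k+1)r}):=0$. Put
\[
U_i(z):=1+zR_i(z^{k+1}),\qquad\tilde U_i(z):=zV_i(z^{k+1}).
\]
Expanding the product shows that \eqref{eq:real} equals $\Lambda(\tilde U_j\prod_{i\neq j}U_i)$. Lemma~\ref{lem:tree} applies with $m=1$, $e_i=(k+1)t_i+1$ and $E\leq(k+1)n+k$. It gives all $k$ probabilities in $\cO(kn\log^2(kn))$ operations per state.

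For the Jeffreys prior, substitute $u=F(p)=\frac2\pi\arcsin\sqrt p$. Then $w=\sin(\pi u)/(2\pi)$, so
\[
c_l=(2\pi)^{1-l}\int_0^1u^{k-l}\sin^{l-1}(\pi u)\,du.
\]
Expand the power of the sine into $l$ exponentials $e^{\mathrm i\pi su}$ with integer $s$. A term with $s=0$ integrates directly, and each other term takes at most $k$ integrations by parts. Taking real parts expresses $c_l$ as a rational polynomial in $1/\pi$, in $\cO(k^2)$ operations for each $l$.
\end{proof}

\subsection{Additional results}

The following was used in Section~\ref{s:lower}.

\begin{lemma}\label{lem:divfree}
For uniform priors, a sequential division-free algorithm calculates all the numerators $K!\,P_j(\bm x^t)$ in $\cO(K^2\log^2K\log\log K)$ operations.
\end{lemma}

\begin{proof}
Expanding $f_j$ and integrating gives
\[
F_j(p)=\sum_{r=a_j}^{d_j}(-1)^{r-a_j}\binom{r-1}{a_j-1}\binom{d_j}{r}p^r.
\]
The coefficients of $F_j$ and of $f_j=F_j'$ can therefore be obtained without division from Pascal's triangle, which is built once in $\cO(K^2)$ additions. The integers $K!/(r+1)$ for $0\leq r<K$ are products of the other factors of $K!$, and take $\cO(K^2)$ multiplications in total. At each state, apply Lemma~\ref{lem:tree} to all the arms with $U_i=F_i$, $\tilde U_i=f_i$ and $m=1$. Take $\Lambda(p^r)=K!/(r+1)$ for $r<K$, and $\Lambda(p^r)=0$ otherwise. The outputs are the numerators, since the integrands have degree less than $K$. The proof of that lemma uses only polynomial products, so by \citet{cantor} it takes $\cO(K\log^2K\log\log K)$ ring operations per state.
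\end{proof}

\end{document}
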